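# Instance Optimality of Restarted ADMM for Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many parameterized variants of the Alternating Direction Method of Multipliers (ADMM) have been proposed for separable convex programming. We determine how much such parameters can gain on a given problem. Consider any splitting method with prescribed scalar coefficients that never increases its error by more than a factor $K$. Suppose that on some two-block problem it halves the error with $N$ solves of each subproblem. We prove that ADMM in restarted Halpern–Peaceman–Rachford form, with one explicit penalty, halves its error on the same problem in at most $8KN+4$ iterations. For Fejér monotone methods, this determines the cost of halving the error on every individual problem up to a constant factor. The proof rests on a sharp bound on how far a stable method can move. With $m$ blocks, the largest possible gain over parallel ADMM with a single penalty is of order exactly $m$. We also prove that the restarted primal-dual hybrid gradient method is instance optimal among stable linearized methods.

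**Keywords** Separable convex programming · Proximal point algorithm · ADMM · Instance optimality · Error bound

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

This paper concerns the choice of a splitting method, and of its parameters, for the problem

$$
\min\{f(x)+g(y)\mid Ax+By=c,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1}
$$

Here $f,g$ are closed proper convex functions, $\mathcal X,\mathcal Y$ are closed convex sets, and $A,B$ have $l$ rows and full column rank. We assume that (1) has a Karush–Kuhn–Tucker (KKT) point.

ADMM is an application of the Proximal Point Algorithm (PPA) [11], and other proximal matrices lead to other splitting methods [6, 12]. Bai, Zhang and Li [2] introduced a proximal matrix with five parameters, which gives the Parameterized PPA (P-PPA) and its relaxed version (RP-PPA). After tuning, these methods were faster than ADMM on large lasso problems. The authors noted that their tuned values were not proved to be the best, and suggested an extension to more blocks. Much larger families, with additional memory or graph structure, have since been constructed [4, 5, 7]. The question behind this line of work is the following. *On a given problem, how much faster than ADMM with its best penalty can the best method of this kind be?*

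The existing optimality theory does not answer this question, because it is a worst-case theory. The Halpern iteration has an $O(1/t)$ residual [13], which is minimax optimal [18]. It was combined with Peaceman–Rachford splitting in [23]. With restarts, it converges linearly under an error bound [3, 14]. Applegate et al. [1] proved that restarted primal-dual methods are optimal over the class of sharp problems. Chen et al. [9] recently proved the exact minimax optimality of Halpern-accelerated linearized ADMM among span methods built on the same fixed-point map. Each of these lower bounds, like those of [17], exhibits specially constructed hard problems. None excludes that a tuned proximal matrix is far better on the problem at hand. It is also known that linear convergence of an iteration forces an error bound for that iteration [15], but this does not compare different methods.

We prove lower bounds that hold on every problem. The contributions are as follows.

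Firstly, we prove a speed limit (Theorem 1). In $N$ iterations, a $K$-stable method moves at most $KN$ times the length of one Peaceman–Rachford step. The method may use any penalties, any order of subproblems and any amount of memory, and only its output has to be stable.

Secondly, we deduce that restarted ADMM is instance optimal (Theorem 2). Let $\kappa^*$ be the error-bound constant of a problem, minimized over the penalty. Let $N^*$ be the least number of iterations in which a Fejér monotone method, with coefficients tuned to that problem, halves the error. Then

$$
(\kappa^*-1)/2\le N^*\le 4\kappa^* .
$$

The upper bound is the known restart argument, and the lower bound is new.

Thirdly, we show that with $m$ blocks the largest gain over restarted parallel ADMM is $\Theta(m)$ (Theorem 3). We also extend instance optimality to linearized methods (Theorem 4).

The proof starts from a duality argument of performance-estimation type [10, 20]. The multipliers it produces are those of Willems and Brockett [21]. We factor them causally, in the spirit of Zames and Falb [22], by the node elimination used for Markov chains [16]. The new step is to turn this certificate of stability into a lower bound on an arbitrary problem.

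Section 2 defines the class of methods. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

All norms without a subscript are Euclidean, and $\|x\|_G^2=\langle x,Gx\rangle$. A matrix of scalar coefficients acts on a tuple of vectors of $\mathbb R^l$ by forming linear combinations. The vector of ones is $\mathbf 1$.

Put $h_1(u)=f(x)$ if $u=Ax$ with $x\in\mathcal X$, and $h_1(u)=+\infty$ otherwise. Define $h_2$ from $g,B,\mathcal Y$ in the same way. Then (1) is the case $m=2$ of

$$
\min\Big\{\sum_{i=1}^m h_i(u_i)\ \Big|\ \sum_{i=1}^m u_i=c\Big\}, \tag{2}
$$

with closed proper convex functions $h_i$ on $\mathbb R^l$. Let

$$
\mathcal W=\Big\{w=(u_1,\dots,u_m,\lambda)\ \Big|\ \sum_i u_i=c\Big\},\qquad
\mathcal W^*=\{w\in\mathcal W\mid \lambda\in\partial h_i(u_i)\ \ \forall i\}.
$$

Thus $\mathcal W^*$ is the set of KKT points.

A *call* to block $i$ with penalty $\beta>0$ and input $y$ solves the subproblem $\min_u h_i(u)+\frac\beta2\|u-y/\beta\|^2$. Equivalently, it returns the unique pair $(p,q)\in\operatorname{gph}\partial h_i$ with $\beta p+q=y$.

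We use two known results.

**Lemma 1** ([19, Theorem 24.8]). *Pairs $(p_j,q_j)$ lie in the graph of the subdifferential of a closed proper convex function if and only if $\sum_{(j,k)}\langle q_j,p_j-p_k\rangle\ge0$ for every directed cycle of indices, the sum being over the arcs of the cycle.*

**Lemma 2** ([13]). *Let $R$ be nonexpansive on a Hilbert space, let $Rz^*=z^*$, and let*

$$
z^{t+1}=\tfrac1{t+2}z^0+\tfrac{t+1}{t+2}Rz^t. \tag{3}
$$

*Then $\|z^t-z^*\|\le\|z^0-z^*\|$ and $\|z^t-Rz^t\|\le 2\|z^0-z^*\|/(t+1)$.*

Lemma 2 gives the standard restart principle [14]. If $Z^*=\operatorname{Fix}R$ and $T=\lfloor4\kappa\rfloor$, then

$$
\operatorname{dist}(z^T,Z^*)\le\kappa\|z^T-Rz^T\|
\quad\Longrightarrow\quad
\operatorname{dist}(z^T,Z^*)\le\tfrac12\operatorname{dist}(z^0,Z^*). \tag{4}
$$

We now define the competing methods. A scheme describes a finite number of iterations of a method.

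**Definition 1.** A *scheme* is given by a real matrix $C$ with $m+1$ columns, block indices $i(1),\dots,i(M)$, penalties $\beta_k>0$, and real coefficients. Started at $w^0\in\mathcal W$, it computes $(p_k,q_k)\in\operatorname{gph}\partial h_{i(k)}$ for $k=1,\dots,M$ from

$$
\beta_k\bar p_k+\bar q_k=\sum_{j<k}(\alpha_{kj}\bar p_j+\alpha'_{kj}\bar q_j),
\qquad \bar p_k=p_k-u^0_{i(k)},\quad \bar q_k=q_k-\lambda^0. \tag{5}
$$

It returns a tuple $v=v(w^0)$, where each component of $v-Cw^0$ is a fixed linear combination of the $\bar p_k,\bar q_k$.

The scheme is *$K$-stable*, with $K\ge1$, if

$$
\|v(w^0)-Cw^*\|\le K\|Cw^0-Cw^*\|
$$

for every problem (2) in every dimension $l$, every $w^0\in\mathcal W$ and every $w^*\in\mathcal W^*$. On a given problem, it *halves the error at $w$* if

$$
\operatorname{dist}(v(w),C\mathcal W^*)\le\tfrac12\operatorname{dist}(Cw,C\mathcal W^*).
$$

Here $Cw$ is the internal state that represents $w$, in coordinates where the method's own norm or seminorm is Euclidean, and $v$ is the final state. The form (5) expresses that the method uses calls and linear combinations, and stays at rest when started at a solution. A method that is Fejér monotone in such a seminorm is $1$-stable. The coefficients may vary from step to step and may be selected with full knowledge of the problem to be solved.

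By the triangle inequality, halving the error at $w$ implies

$$
\operatorname{dist}(Cw,C\mathcal W^*)\le2\|v(w)-Cw\|. \tag{6}
$$

**Remark 1.** In our notation, the P-PPA of [2] is the PPA for the state $(u_1,u_2,\lambda/\tau)$ with the positive definite matrix

$$
G_0=\begin{bmatrix}\sigma+\frac{\varepsilon^2-1}s&0&-\varepsilon\\ 0&\rho+\frac{\tau^2-1}s&-\tau\\ -\varepsilon&-\tau&s\end{bmatrix}.
$$

One step $J$ calls each block once and is firmly nonexpansive in $\|\cdot\|_{G_0}$. By RP-PPA we mean the iteration of $I+\gamma(J-I)$ with $\gamma\in(0,2)$. Any number of such steps, with or without averaging, is a $1$-stable scheme with $C=G_0^{1/2}\operatorname{diag}(1,1,1/\tau)$. The recursion is defined for every starting state, and one step $J$ places $u_1,u_2$ in the ranges of $A,B$.

**Remark 2.** Stability follows from convergence in Hilbert space. Take a sequence of schemes with a common $C$ that is injective on $\mathcal W-\mathcal W$. Suppose that their outputs are bounded on every problem in $\ell^2$ that has a KKT point. Then the schemes are $K$-stable with a common $K$.

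Indeed, suppose not. Translation and scaling give, for each $j$, a problem with $c=0$ and $h_i\ge h_i(0)=0$, a start of norm $2^{-j}$, and an output of norm at least $j$. On the direct sum of these problems the outputs are unbounded.

## 3 Main results

We first derive estimates that hold for every stable scheme. We then apply them to two blocks, to $m$ blocks, and to linearized methods.

### 3.1 Structure of stable schemes

Fix a $K$-stable scheme and $\mu>0$, and write

$$
\|e\|_*^2=K^2\|Ce\|^2+\mu\|e\|^2 .
$$

A *formal run* from $w^0$ is any sequence of pairs $(p_k,q_k)$ satisfying (5), whether or not they lie in the graphs. It is determined by the vectors $\bar p_k$, which are arbitrary, and it has an output $v$. The *stationary run* is the one with $\bar p_k=\bar q_k=0$ for all $k$.

A *reference* $\omega$ is a list of pairs $(u_i,\lambda_i)$, one for each block. A point $w\in\mathcal W$ is regarded as the reference with pairs $(u_i,\lambda)$.

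**Lemma 3.** *There are numbers $\xi_k,\eta_k>0$ and, for each formal run and reference, vectors $a_k(\omega),b_k(\omega)$ with the following properties. Put*

$$
S_k(\omega)=\sum_{j\le k}\big(\|a_j(\omega)\|^2-\|b_j(\omega)\|^2\big).
$$

(i) *The vectors $a_k,b_k$ depend on $\omega$ only through the pair of block $i(k)$. Adding $(e,e')$ to that pair subtracts $\xi_ke+\eta_ke'$ from $a_k$ and $\xi_ke-\eta_ke'$ from $b_k$. In the stationary run, $a_k(w^0)=b_k(w^0)=0$.*

(ii) *If the pairs of the run and of $\omega$ lie in the corresponding graphs $\operatorname{gph}\partial h_i$ of some problem, then $S_k(\omega)\ge0$ for all $k$.*

(iii) *For every formal run, every $w\in\mathcal W$ and every $k$,*

$$
\|v-Cw\|^2+S_M(w)\le\|w^0-w\|_*^2,\qquad
\|a_k(w)\|^2+S_{k-1}(w)\le\|w^0-w\|_*^2. \tag{7}
$$

*Proof.* For block $i$, consider the nodes $\{0\}\cup\{k\mid i(k)=i\}$, where node $0$ carries the reference pair $(p_0,q_0)$ of that block. A *circulation* is a family of arc weights $F_{jk}\ge0$, $j\ne k$, with equal inflow and outflow at each node. Define

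$$
\mathcal Q(F)=\sum_{j\ne k}F_{jk}\langle q_j,p_j-p_k\rangle .
$$

This quantity is unchanged if all the $p_j$, or all the $q_j$, are translated by a common vector. Every circulation is a nonnegative combination of simple cycles. So $\mathcal Q(F)\ge0$ when the pairs lie in $\operatorname{gph}\partial h_i$.

*Step 1: a certificate of stability.* Take a formal run and a reference $w\in\mathcal W$. Let $X$ be the Gram matrix of $\bar p_1,\dots,\bar p_M$ and the $m$ independent components of $w-w^0$. Every positive semidefinite $X$ occurs.

List the values of $\mathcal Q$ on all simple cycles of all blocks, together with

$$
\Phi=\|v-Cw\|^2-\|w^0-w\|_*^2 .
$$

This finite list is a linear function of $X$. The lists with $\operatorname{tr}X=1$ therefore form a compact convex set.

This set does not meet the nonnegative orthant. Indeed, suppose that all cycle values are nonnegative. By Lemma 1 there is a problem for which the formal run is the true run and $w$ is a KKT point. Stability gives $\Phi\le-\mu\|w^0-w\|^2$. If also $\Phi\ge0$, then $w^0=w$ is a KKT point. The true run is then stationary, so $X=0$.

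By strict separation, some nonnegative combination of the entries of the list is negative on the whole compact set. After a small perturbation, all its weights are positive. Divide by the weight of $\Phi$. We obtain circulations $F^1,\dots,F^m$, positive on every arc, such that

$$
\Phi+\sum_i\mathcal Q(F^i)\le0 \tag{8}
$$

for all formal runs and all $w\in\mathcal W$.

*Step 2: elimination in reverse order of time.* Let $F$ be a positive circulation with largest node $k>0$. Put

$$
\phi_k=\sum_jF_{kj}=\sum_jF_{jk},\qquad \pi_{kj}=F_{kj}/\phi_k,\qquad \pi'_{kj}=F_{jk}/\phi_k .
$$

Rerouting the flow through $k$ gives the positive circulation $F'_{jr}=F_{jr}+\phi_k\pi'_{kj}\pi_{kr}$, $j\ne r$, on the remaining nodes. Since $\sum_j\pi_{kj}=\sum_j\pi'_{kj}=1$, expansion gives

$$
\mathcal Q(F)=\mathcal Q(F')+\phi_k\Big\langle q_k-\sum_j\pi'_{kj}q_j,\ p_k-\sum_j\pi_{kj}p_j\Big\rangle. \tag{9}
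$$

Starting from $F^i$, repeat this step until only node $0$ remains. For each call $k$ and any reference, define

$$
P_k=\tfrac12\sqrt{\phi_k\beta_k}\Big(p_k-\sum_j\pi_{kj}p_j\Big),\qquad
Q_k=\tfrac12\sqrt{\phi_k/\beta_k}\Big(q_k-\sum_j\pi'_{kj}q_j\Big),
$$

$$
a_k=P_k+Q_k,\quad b_k=P_k-Q_k,\quad
\xi_k=\tfrac12\sqrt{\phi_k\beta_k}\,\pi_{k0},\quad
\eta_k=\tfrac12\sqrt{\phi_k/\beta_k}\,\pi'_{k0}.
$$

Property (i) is immediate. The last term of (9) equals $\|a_k\|^2-\|b_k\|^2$. Hence $S_k$ is the sum, over the blocks, of $\mathcal Q$ at the circulation that remains after all nodes larger than $k$ are eliminated. This proves (ii), and (8) becomes the first inequality in (7).

*Step 3: truncation.* The vector $a_j$ depends on call $j$ only through $\beta_jp_j+q_j$, which (5) fixes in terms of the earlier calls. Since $b_j=2P_j-a_j$, we can always choose $p_j$ so that $b_j(w)=0$.

Keep the calls before $k$, and choose $p_k,\dots,p_M$ successively in this way. The new formal run has the same $S_{k-1}(w)$ and $a_k(w)$, and it satisfies $S_M(w)\ge S_{k-1}(w)+\|a_k(w)\|^2$. The first inequality in (7), applied to this run, gives the second. $\diamondsuit$

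The next lemma applies the certificate at a point that need not be a solution.

**Lemma 4.** *Write $i=i(k)$ in formulas involving call $k$.*

(a) *If $\sum_je_j=0$, then $\xi_k\|e_i\|\le\|(e_1,\dots,e_m,0)\|_*$. For every vector $e$, $\eta_k\|e\|\le\|(0,\dots,0,e)\|_*$.*

(b) *Take any problem, any $w\in\mathcal W$ and any pairs $(\hat u_j,\hat\lambda_j)\in\operatorname{gph}\partial h_j$, $j=1,\dots,m$. Then*

$$
\|v(w)-Cw\|\le\Delta:=\sum_{k=1}^M\sum_{\pm}\big\|\xi_k(\hat u_i-u_i)\pm\eta_k(\hat\lambda_i-\lambda)\big\|. \tag{10}
$$

(c) *In the setting of (b), for every $w^*\in\mathcal W^*$ and every $k$,*

$$
\max\{\xi_k\|\hat u_i-u_i^*\|,\ \eta_k\|\hat\lambda_i-\lambda^*\|\}\le\|w-w^*\|_*+\Delta .
$$

*Proof.* For (a), use the stationary run with $w^0-w=(e_1,\dots,e_m,0)$. Then $a_k(w)=b_k(w)=\xi_ke_i$ for every $k$. All $S_k(w)$ vanish, and (7) gives the first bound. For $w^0-w=(0,\dots,0,e)$ we have $a_k(w)=-b_k(w)=\eta_ke$, which gives the second.

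For (b) and (c) we prove an energy estimate. Take a formal run from $w^0$ and a point $w'\in\mathcal W$, and write $a_k=a_k(w')$, $b_k=b_k(w')$. Let $\hat a_k,\hat b_k$ be any vectors such that

$$
\hat S_k:=\sum_{j\le k}(\|\hat a_j\|^2-\|\hat b_j\|^2)\ge0\qquad\text{for all }k.
$$

We claim that

$$
\max\{\|v-Cw'\|,\|\hat a_1\|,\dots,\|\hat a_M\|\}
\le\|w^0-w'\|_*+\sum_k\big(\|a_k-\hat a_k\|+\|b_k-\hat b_k\|\big). \tag{11}
$$

Put $E_k=\|w^0-w'\|_*^2-S_k(w')+\hat S_k$ and $E'_k=E_{k-1}-\|a_k\|^2+\|\hat a_k\|^2$. Then $E_k=E_k'-\|\hat b_k\|^2+\|b_k\|^2$. By (7),

$$
E_{k-1}-\|a_k\|^2\ge\hat S_{k-1}\ge0,\qquad E'_k-\|\hat b_k\|^2\ge\hat S_k\ge0 .
$$

The function $x\mapsto(t+\|x\|^2)^{1/2}$ is $1$-Lipschitz for $t\ge0$. Therefore

$$
\sqrt{E'_k}\le\sqrt{E_{k-1}}+\|a_k-\hat a_k\|,\qquad
\sqrt{E_k}\le\sqrt{E'_k}+\|b_k-\hat b_k\| .
$$

Since $E_0=\|w^0-w'\|_*^2$, $E_M\ge\|v-Cw'\|^2$ and $E'_k\ge\|\hat a_k\|^2$, inequality (11) follows.

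For (b), use the true run from $w^0=w'=w$. Let $\hat a_k,\hat b_k$ be the vectors of this run for the reference $(\hat u_j,\hat\lambda_j)_j$. Lemma 3(ii) gives $\hat S_k\ge0$, and by Lemma 3(i) the sum in (11) equals $\Delta$.

For (c), use the stationary run from $w^0=w$ with $w'=w^*$. Let $\hat a_k$ and $\hat b_k$ be $\xi_k(\hat u_i-u_i^*)\pm\eta_k(\hat\lambda_i-\lambda^*)$, respectively. Monotonicity gives $\langle\hat u_i-u_i^*,\hat\lambda_i-\lambda^*\rangle\ge0$. Hence $\|\hat a_k\|$ bounds both $\|\hat b_k\|$ and the left side of (c). The sum in (11) is again $\Delta$. $\diamondsuit$

### 3.2 Instance optimality for two blocks

Let $m=2$, and identify $(u,c-u,\lambda)\in\mathcal W$ with $(u,\lambda)$. Then $\mathcal W^*=\Gamma_1\cap\Gamma_2$, where

$$
\Gamma_1=\{(u,\lambda)\mid\lambda\in\partial h_1(u)\},\qquad
\Gamma_2=\{(u,\lambda)\mid\lambda\in\partial h_2(c-u)\}.
$$

One call produces a point of $\Gamma_1$, so we take starting points there and exclude the trivial case $\Gamma_1=\mathcal W^*$.

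For $\beta>0$ put $z_\pm(w)=\sqrt\beta\,u\pm\lambda/\sqrt\beta$. The maps $z_+:\Gamma_1\to\mathbb R^l$ and $z_-:\Gamma_2\to\mathbb R^l$ are bijections, and each is inverted by one call with penalty $\beta$. Define

$$
R_1z_+(w)=z_-(w)\quad(w\in\Gamma_1),\qquad R_2z_-(w)=z_+(w)\quad(w\in\Gamma_2).
$$

Both maps are nonexpansive by monotonicity. Their composition $R=R_2R_1$ is the Peaceman–Rachford map, with fixed-point set $Z^*=z_+(\mathcal W^*)$. Classical ADMM with penalty $\beta$ is the iteration of $(I+R)/2$ [11]. By *restarted ADMM* we mean the following known method (cf. [14, 23]).

---

**Algorithm 1** (Restarted ADMM for Problem (1))

1. Choose $\beta>0$, an epoch length $T$, and $z^0\in\mathbb R^l$.
2. Compute $z^1,\dots,z^T$ by (3), with the Peaceman–Rachford map $R$.
3. Replace $z^0$ by $z^T$ and return to Step 2.

---

Define the condition numbers, possibly infinite,

$$
\kappa(\beta)=\sup_{z\notin Z^*}\frac{\operatorname{dist}(z,Z^*)}{\|z-Rz\|},\qquad
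\kappa^*=\inf_{\beta>0}\kappa(\beta).
$$

We require that the error of a two-block scheme involve both the primal variable and the multiplier. That is,

$$
c_1=\|C(1,-1,0)^T\|>0,\qquad c_2=\|C(0,0,1)^T\|>0 .
$$

We call $\beta=c_1/c_2$ the *matched penalty* of the scheme. After scaling $C$ and $v$ so that $c_1c_2=1$, there is $t\in[-1,1]$ such that

$$
\|Ce\|^2=\beta\|e_u\|^2+\|e_\lambda\|^2/\beta+2t\langle e_u,e_\lambda\rangle
\qquad\text{for } e=(e_u,e_\lambda)\in\mathcal W-\mathcal W. \tag{12}
$$

An epoch of Algorithm 1 is a $1$-stable scheme with $Cw=z_+(w)$.

**Theorem 1** (Speed limit). *Let a $K$-stable scheme, normalized as in (12), call the second block at most $N$ times. Let $R$ have the matched penalty. Then, on every problem,*

$$
\|v(w)-Cw\|\le KN\,\|z-Rz\|\qquad\text{for all } w\in\Gamma_1,\ z=z_+(w). \tag{13}
$$

*Proof.* Let $w'=(u',\lambda')\in\Gamma_2$ satisfy $z_-(w')=z_-(w)$. Then $z_+(w')=Rz$, so

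$$
\sqrt\beta(u'-u)=(\lambda'-\lambda)/\sqrt\beta=(Rz-z)/2 .
$$

Apply Lemma 4(b) with the pairs $(u,\lambda)$ and $(c-u',\lambda')$. Calls to the first block contribute nothing to $\Delta$. A call $k$ to the second block contributes

$$
\max\{\xi_k/\sqrt\beta,\ \eta_k\sqrt\beta\}\,\|z-Rz\| .
$$

By Lemma 4(a), $\xi_k^2\le K^2\beta+2\mu$ and $\eta_k^2\le K^2/\beta+\mu$. Letting $\mu\to0$ proves (13). $\diamondsuit$

**Remark 3.** Inequality (13) is a nonlinear counterpart of Bernstein's inequality for trigonometric polynomials. Its proof does not need the given problem to be solvable. Equality holds, with $K=1$, for $N$ Peaceman–Rachford steps when $R$ is a translation. This happens if $h_1=h_2$ is the indicator function of $\{0\}$ and $c\neq0$.

**Theorem 2** (Instance optimality). *Fix a problem (1). Let a $K$-stable scheme call the second block at most $N$ times, let $\beta$ be its matched penalty, and put $T=\lfloor8KN+4\rfloor$.*

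(a) *If the scheme halves the error at a point $w\in\Gamma_1$, then $z=z_+(w)$ satisfies*

$$
\operatorname{dist}(z,Z^*)\le(2KN+1)\|z-Rz\|. \tag{14}
$$

*In particular, one epoch of Algorithm 1 from $z$ halves the residual $\|z-Rz\|$.*

(b) *Let $z^*\in Z^*$ and $D_0>D_1>0$. Suppose that the scheme halves the error at every $w\in\Gamma_1$ with $\|z_+(w)-z^*\|\le D_0$ and $\operatorname{dist}(z_+(w),Z^*)>D_1$. Then, from any $z^0$ with $\|z^0-z^*\|\le D_0$, Algorithm 1 comes within $D_1$ of $Z^*$ in at most*

$$
(8KN+4)\lceil\log_2(D_0/D_1)\rceil
$$

*iterations.*

(c) *Let $N^*$ be the least $N$ for which some $1$-stable scheme with at most $N$ calls to each block halves the error at every point of $\Gamma_1$. Then*

$$
(\kappa^*-1)/2\le N^*\le4\kappa^*,
$$

*and the upper bound is achieved by an epoch of Algorithm 1.*

*Proof.* Let $w^*\in\mathcal W^*$, $z^*=z_+(w^*)$ and $e=w-w^*$. Both points lie in $\Gamma_1$, so $\langle e_u,e_\lambda\rangle\ge0$. By (12),

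$$
\|Ce\|\ge\|z_-(e)\|=\|R_1z-R_1z^*\|\ge\|Rz-z^*\| .
$$

Take the infimum over $w^*$ and use (6) and (13). This gives

$$
\operatorname{dist}(Rz,Z^*)\le\operatorname{dist}(Cw,C\mathcal W^*)\le2KN\|z-Rz\|,
$$

which implies (14). The statement on the residual follows from Lemma 2, since $T+1>4(2KN+1)$.

In (b), all iterates stay within $D_0$ of $z^*$ by Lemma 2. At the end of an epoch, either the distance to $Z^*$ is at most $D_1$ or (14) holds. In the latter case the epoch has halved the distance, by (4).

The lower bound in (c) follows from (14). For the upper bound, assume $\kappa^*<\infty$, choose $\beta$ with $\lfloor4\kappa(\beta)\rfloor=\lfloor4\kappa^*\rfloor$, and apply (4). $\diamondsuit$

**Remark 4.** For P-PPA and RP-PPA we have $K=1$, and the matched penalty is

$$
\beta=\frac{|\tau|}{s}\sqrt{(\sigma+\rho)s+\varepsilon^2+\tau^2-2}. \tag{15}
$$

So if these methods halve the error in $N$ iterations, Algorithm 1 with the single number (15) does so in $8N+4$.

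**Remark 5.** A step of classical ADMM decreases $\operatorname{dist}(z,Z^*)^2$ by at least $\|z-Rz\|^2/4$. Hence $\lceil6\kappa(\beta)^2\rceil$ steps halve the distance. By (14), no $1$-stable scheme is more than quadratically faster than tuned ADMM without restarts.

### 3.3 More than two blocks

For problem (2), consider the parallel Peaceman–Rachford map with a single penalty $\beta$. Given $z=(z_1,\dots,z_m)$, find $(\hat u_i,\hat\lambda_i)\in\operatorname{gph}\partial h_i$ with $\sqrt\beta\hat u_i+\hat\lambda_i/\sqrt\beta=z_i$. Put

$$
r=\sum_i\hat u_i-c,\qquad\bar\lambda=\frac1m\sum_i\hat\lambda_i,\qquad\tilde\lambda_i=\hat\lambda_i-\bar\lambda, \tag{16}
$$

and define $(Rz)_i=z_i-2\tilde\lambda_i/\sqrt\beta-2\sqrt\beta\,r/m$.

This map is nonexpansive, because it applies $z_i\mapsto\sqrt\beta\hat u_i-\hat\lambda_i/\sqrt\beta$ and then reflects in $\{y\mid\sum_iy_i=\sqrt\beta c\}$. Moreover,

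$$
\|z-Rz\|=2\zeta,\qquad\zeta^2=\beta\|r\|^2/m+\|\tilde\lambda\|^2/\beta. \tag{17}
$$

Its fixed points are $z_i^*=\sqrt\beta u_i^*+\lambda^*/\sqrt\beta$ with $w^*\in\mathcal W^*$. Define $\kappa_m(\beta)$ for this map as in Section 3.2. By (4), restarted parallel ADMM halves the error in at most $4\kappa_m(\beta)$ iterations.

**Theorem 3.** (a) *Let a $K$-stable scheme call each block at least once and at most $N$ times, and let $C$ be injective on $\mathcal W-\mathcal W$. There is $\beta>0$, depending only on the scheme, such that*

$$
\kappa_m(\beta)\le10\,mKN
$$

*for every problem on which the scheme halves the error at all $w\in\mathcal W$.*

(b) *For every even $m$, there are a problem and such a scheme, with $K=1$, for which $\kappa_m(\beta)\ge mN/40$ for all $\beta>0$.*

*Proof.* (a) Choose $\mu$ so small that $\|e\|_*\le1.1K\|Ce\|$ on $\mathcal W-\mathcal W$. Let

$$
\xi=\min_i\max_{k:\,i(k)=i}\xi_k,\qquad\eta=\max_k\eta_k,\qquad\beta=\xi/\eta .
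$$

Let block $i_0$ attain the minimum defining $\xi$, and let a call to block $i_1$ attain $\eta$.

Given $z$, take the pairs $(\hat u_i,\hat\lambda_i)$ above. Define $w\in\mathcal W$ by $u_{i_0}=\hat u_{i_0}-r$, $u_i=\hat u_i$ for $i\ne i_0$, and $\lambda=\bar\lambda$. By (10) and the Cauchy–Schwarz inequality,

$$
\Delta\le2N\Big(\xi\|r\|+\eta\sum_i\|\tilde\lambda_i\|\Big)\le2N\sqrt{2m\,\xi\eta}\;\zeta .
$$

By (6) and Lemma 4(b), some $w^*\in\mathcal W^*$ satisfies $\|C(w-w^*)\|\le2\Delta$. Each block has a call with $\xi_k\ge\xi$. Lemma 4(c) therefore bounds each $\sqrt\beta\|\hat u_i-u_i^*\|$, and also $\|\hat\lambda_{i_1}-\lambda^*\|/\sqrt\beta$, by

$$
\Theta=3.2K\Delta/\sqrt{\xi\eta}\le9.1KN\sqrt m\,\zeta .
$$

Since $\hat\lambda_i-\lambda^*=\tilde\lambda_i-\tilde\lambda_{i_1}+(\hat\lambda_{i_1}-\lambda^*)$ and $m\ge2$, we get

$$
\|z-z^*\|\le2\sqrt m\,\Theta+(1+\sqrt m)\zeta\le20\,mKN\zeta .
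$$

Together with (17), this proves (a).

(b) *The scheme.* We use a Gauss–Seidel resolvent splitting of the general type studied in [4, 5]. By translation it suffices to define it for $c=0$. Let $\chi_i=(-1)^{i-1}$, so that $\chi^T\mathbf 1=0$. Let $L$ be the lower triangular matrix with $L+L^T=\chi\chi^T$, and put $H=I+\frac m2\chi\chi^T$. Then

$$
L\mathbf 1=\chi/2,\qquad L^T\mathbf 1=-\chi/2,\qquad H\mathbf 1=\mathbf 1 .
$$

Given $z$, find pairs $(\hat u_i,\hat\lambda_i)\in\operatorname{gph}\partial h_i$ by $m$ successive calls, and then $\Psi z$, from

$$
\hat u+(L+I/m)\hat\lambda=Hz,\qquad
\Psi z=\big(I-\tfrac2m\mathbf 1\mathbf 1^T\big)\big(z-\tfrac2m\hat\lambda\big). \tag{18}
$$

The differences $dz,du,d\lambda$ between two evaluations satisfy

$$
\|dz-\tfrac2md\lambda\|_H^2=\|dz\|_H^2-\tfrac4m\langle du,d\lambda\rangle\le\|dz\|_H^2 .
$$

The reflection in (18) commutes with $H$, so $\Psi$ is nonexpansive in $\|\cdot\|_H$.

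For $w=(u,\lambda)\in\mathcal W$, put $Ew=H^{-1}\big(u+(L+I/m)\mathbf 1\lambda\big)$. The components of $Ew$ have mean $\lambda/m$, so $E$ is injective on $\mathcal W$. For the same reason, the linear relations (18) hold with $z=\Psi z=Ew$, $\hat u=u$ and $\hat\lambda=\mathbf 1\lambda$. Subtracting these identities puts the calls in the form (5). They also show that $Ew^*$ is a fixed point for each $w^*\in\mathcal W^*$. Thus $N$ steps of (3) for $\Psi$, started at $Ew^0$, form a $1$-stable scheme with $C=H^{1/2}E$.

*The problem.* Let $l=m$, $c=0$ and $0<\delta\le1/m$. Let $A$ be the symmetric matrix with eigenvalue $\sqrt m$ on $\mathbf 1$, eigenvalue $\delta$ on $\chi$, and eigenvalue $1/m$ on their orthogonal complement. Its columns are

$$
A_i=A_0+\tilde A_i,\qquad A_0=\mathbf 1/\sqrt m,\qquad \tilde A_i\perp A_0,\qquad \|\tilde A_i\|\le1/m .
$$

Let $h_i$ be the indicator function of the line $\mathbb RA_i$. Then $\mathcal W^*=\{0\}$. The pairs $\hat u_i=\chi_iA_i$, $\hat\lambda_i=0$ give $r=\delta\chi$. By (17),

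$$
\kappa_m(\beta)\ge\frac{\sqrt m}{2\delta}\qquad\text{for all }\beta. \tag{19}
$$

*The scheme on this problem.* The map $\Psi$ is now linear. Use the notation (16) for the pairs in (18). Then

$$
z-\Psi z=\tfrac2m\big[\tilde\lambda+\mathbf 1(r-\tfrac12\chi^T\tilde\lambda)\big],
$$

and so

$$
\|z-\Psi z\|_H^2=\tfrac4{m^2}\Big[\|\tilde\lambda\|^2+\tfrac m2\|\chi^T\tilde\lambda\|^2+m\|r-\tfrac12\chi^T\tilde\lambda\|^2\Big].
$$

Suppose that $\|z-\Psi z\|_H\le2/\sqrt m$. Then $\|\tilde\lambda\|\le\sqrt m$, $\|\chi^T\tilde\lambda\|\le\sqrt2$ and $\|r\|\le2$. Below, $O(1)$ denotes a quantity bounded in terms of $m$ alone.

Write $\hat u_i=x_iA_i$. Then $x=A^{-1}r=t\chi+O(1)$ with $|t|\le2/(\delta\sqrt m)$.

Next, $\langle A_i,\hat\lambda_i\rangle=0$ gives $(A\bar\lambda)_i=-\langle A_i,\tilde\lambda_i\rangle$. Thus $A\bar\lambda=O(1)$ and

$$
|\langle\chi,A\bar\lambda\rangle|\le\|\chi^T\tilde\lambda\|+\tfrac1m\sum_i\|\tilde\lambda_i\|\le3 .
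$$

Hence $\|\bar\lambda\|\le3/(\delta\sqrt m)+O(1)$.

By (18),

$$
(Hz)_i=t\chi_iA_0+t\chi_i\tilde A_i+(\chi_i/2+1/m)\bar\lambda+O(1).
$$

Since $H^{-1}\preceq I$ and $\chi^TH^{-1}\chi\le2/m$, it follows that

$$
\|z\|_H=\|Hz\|_{H^{-1}}\le\frac{(\sqrt2+1)|t|+(1+1/\sqrt2)\|\bar\lambda\|}{\sqrt m}+O(1)\le\frac{9.96}{\delta m}+O(1).
$$

For small $\delta$ this is at most $10/(\delta m)$. By linearity,

$$
\|z\|_H\le\frac5{\delta\sqrt m}\|z-\Psi z\|_H\qquad\text{for all }z.
$$

By (4), the scheme with $N=\lfloor20/(\delta\sqrt m)\rfloor$ halves the error everywhere. Comparison with (19) proves (b). $\diamondsuit$

Part (b) is also a gap in iteration counts. By induction and nonexpansiveness, $t$ steps of (3), with or without restarts, move the starting point $z$ by at most $t\|z-Rz\|$. So halving the error from every start takes at least $\kappa_m(\beta)/2$ steps.

### 3.4 Linearized methods

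Methods such as the customized PPA [12] and the Primal-Dual Hybrid Gradient method (PDHG) [8] use ordinary proximal maps and products with $A,A^T$. Consider

$$
\min_x\max_\lambda\ f(x)-\langle\lambda,Ax\rangle-g(\lambda),\qquad\|A\|\le1, \tag{20}
$$

with $f,g$ closed proper convex. This class contains linear and conic programming. For $w=(x,\lambda)$ let

$$
\mathcal Tw=(\partial f(x)-A^T\lambda,\ \partial g(\lambda)+Ax),\qquad
\mathcal W^*=\mathcal T^{-1}(0),\qquad
\|w\|_\beta^2=\beta\|x\|^2+\|\lambda\|^2/\beta .
$$

The reference pairs of $w$ are $(x,A^T\lambda)$ for $f$ and $(\lambda,-Ax)$ for $g$.

A *linearized scheme* makes calls to $f$ and $g$ as in (5), with $\bar p_k,\bar q_k$ measured from the reference pairs of $w^0$, and returns a point $v$. The right side of (5) and the displacement $v-w^0$ are now formed from the earlier $\bar p_j,\bar q_j$ by a fixed finite sequence of linear combinations and products with $A,A^T$. Stability on the class (20), and halving, are defined in the norm $\|\cdot\|_\beta$.

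PDHG is the map $J=(G+\mathcal T)^{-1}G$ with

$$
G=\begin{bmatrix}2\beta I&A^T\\ A&(2/\beta)I\end{bmatrix}.
$$

Its reflection $R=2J-I$ is nonexpansive in $\|\cdot\|_G$. Restarting (3) for this map gives the reflected Halpern PDHG of [14].

**Theorem 4.** *Let a linearized scheme be $K$-stable in $\|\cdot\|_\beta$. Let it call each of $f,g$ at most $N\ge1$ times, with any number of matrix products. Suppose that it halves the error at every point of a given solvable problem (20). Then*

$$
\operatorname{dist}_G(w,\mathcal W^*)\le9KN\|w-Rw\|_G\qquad\text{for all }w.
$$

*Hence $\lfloor36KN\rfloor$ steps of reflected Halpern PDHG halve the error on that problem.*

*Proof.* We first check Lemma 3, with $C=I$ and $\|\cdot\|_\beta$ as the norm on outputs. A formal run now includes the dimensions and a matrix $A$ with $\|A\|\le1$.

In Step 1, consider the lists of values with $\|w-w^0\|^2+\sum_k\|\bar p_k\|^2=1$. They form a convex set, as one sees by taking weighted direct sums. The set is also compact. Indeed, only a fixed number of vectors occur, and compressing $A$ to their spans changes none of the products and does not increase $\|A\|$. So all lists are realized in fixed dimensions. The rest of the proof of Lemma 3, and the proof of Lemma 4(b), are unchanged.

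Apply (7) to the stationary run in dimension one with $A=1$, taking $w^0-w=(0,1)$ and then $(1,0)$. In both cases $\|a_k\|=\|b_k\|$ for all $k$. We obtain $\eta_k^2\le K^2/\beta+\mu$ for calls to $f$, and $\eta_k^2\le K^2\beta+\mu$ for calls to $g$.

Now let $r=(r_1,r_2)\in\mathcal Tw$. Apply Lemma 4(b) with the pairs $(x,A^T\lambda+r_1)$ and $(\lambda,-Ax+r_2)$, and let $\mu\to0$. This gives

$$
\|v(w)-w\|_\beta\le2KN\big(\|r_1\|/\sqrt\beta+\sqrt\beta\|r_2\|\big)\le2\sqrt2KN\|r\|_{1/\beta}.
$$

By (6), $\operatorname{dist}_\beta(w,\mathcal W^*)\le4\sqrt2KN\|r\|_{1/\beta}$.

Apply this bound at $Jw$, with $r=G(w-Jw)\in\mathcal T(Jw)$. Since $\|\cdot\|_\beta^2\le\|\cdot\|_G^2\le3\|\cdot\|_\beta^2$, we have $\|r\|_{1/\beta}\le\sqrt3\|w-Jw\|_G$. Therefore

$$
\operatorname{dist}_G(w,\mathcal W^*)\le(1+12\sqrt2KN)\|w-Jw\|_G\le9KN\|w-Rw\|_G .
$$

The last assertion follows from (4). $\diamondsuit$

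## 4 Examples

We return to two blocks.

### 4.1 Effects of the parameters

Theorem 2 reduces tuning to the minimization of $\kappa(\beta)$. This function is unimodal up to a factor of two.

**Proposition 1.** *With $\|(u,\lambda)\|_\beta^2=\beta\|u\|^2+\|\lambda\|^2/\beta$, let*

$$
\hat\kappa(\beta)=\sup\left\{\frac{\operatorname{dist}_\beta(w,\mathcal W^*)}{\|w-w'\|_\beta}\ \middle|\ w\in\Gamma_1\setminus\mathcal W^*,\ w'\in\Gamma_2\right\}.
$$

*Then $\hat\kappa$ is quasiconvex in $\beta$, and $\hat\kappa/2\le\kappa\le\hat\kappa$.*

*Proof.* The set $\mathcal W^*$ is the product of the primal and dual solution sets. So the square of each ratio has the form $(a\beta^2+b)/(a'\beta^2+b')$, which is monotone in $\beta$. A supremum of monotone functions is quasiconvex.

For $w\in\Gamma_1$ and $z=z_+(w)$, monotonicity gives

$$
\operatorname{dist}_\beta(w,\mathcal W^*)\le\operatorname{dist}(z,Z^*)\le\sqrt2\operatorname{dist}_\beta(w,\mathcal W^*).
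$$

For each $w'\in\Gamma_2$, nonexpansiveness of $R_2$ gives

$$
\|z-Rz\|\le\|z_+(w-w')\|+\|z_-(w-w')\|\le2\|w-w'\|_\beta .
$$

For the point $w'$ in the proof of Theorem 1, we have $\|z-Rz\|=\sqrt2\|w-w'\|_\beta$. These relations prove both bounds. $\diamondsuit$

Consider the lasso test problem of [2],

$$
\min\{\nu\|x\|_1+\tfrac12\|Dy-b\|^2\mid x-y=0\},
$$

where $D$ has full row rank and unit columns. Suppose that the minimizer $x^*$ is unique and $x_j^*\ne0$. Let $\Pi$ be the projection onto $\ker D$ and $e_j$ the $j$th unit vector. For small $t$,

$$
(x^*+te_j,\lambda^*)\in\Gamma_1,\qquad(x^*+t\Pi e_j,\lambda^*)\in\Gamma_2 .
$$

Since $\|e_j-\Pi e_j\|\le1/\sigma_{\min}(D)$, Proposition 1 gives $\kappa^*\ge\sigma_{\min}(D)/2$. By (14), every $K$-stable scheme that halves the error on $\Gamma_1$ needs at least

$$
\frac{\sigma_{\min}(D)-2}{4K}
$$

linear solves. For wide Gaussian designs, $\sigma_{\min}(D)$ grows like the square root of the ratio of features to samples. No choice of parameters removes this growth.

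For the tuned values $(\sigma,\rho,s,\tau,\varepsilon)=(0.8,6,3,3,1.5)$ of [2], formula (15) gives $\beta\approx5.4$. The ADMM in those experiments was run with penalty $1$.

### 4.2 Comparison with P-PPA

The converse of Remark 4 fails. Restarts are known to give PDHG a quadratic speedup on some problems [1]. The speed limit shows that no choice of the parameters of RP-PPA can replace them.

**Proposition 2.** *Let $c=0$, and let $h_1,h_2$ be the indicator functions of two lines through the origin of $\mathbb R^2$ at angle $\theta\in(0,\pi/2]$. Then $\kappa^*=1/(2\sin\theta)$. For all admissible $(\sigma,\rho,s,\tau,\varepsilon,\gamma)$, RP-PPA needs at least $\frac34(\kappa^*)^2$ iterations to halve the error at any nonzero $w\in\Gamma_1$.*

*Proof.* For every $\beta$, the map $R$ is a rotation by $2\theta$. This gives $\mathcal W^*=\{0\}$ and the value of $\kappa^*$.

Let $v^k$ be the states of RP-PPA in the normalized coordinates, with $v^0=Cw$. Since $\langle p,q\rangle=0$ on both graphs, we have $\|v^0\|=\|z_+(w)\|$ and $\langle Jv^k,v^k-Jv^k\rangle=0$. Hence

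$$
\|v^{k+1}\|^2=\|v^k\|^2-\gamma(2-\gamma)\|Jv^k-v^k\|^2 .
$$

The norms $\|Jv^k-v^k\|$ are nonincreasing, because the iteration map is nonexpansive. Theorem 1, applied to one step $J$, gives $\|Jv^0-v^0\|\le\|v^0\|/\kappa^*$. Therefore

$$
\|v^k\|^2\ge\big(1-k/(\kappa^*)^2\big)\|v^0\|^2,
$$

which proves the claim. $\diamondsuit$

**Remark 6.** The factor $K$ in Theorem 2 cannot be removed. Let $c=0$ and $h_1(u)=h_2(u)=\frac12\langle u,\operatorname{diag}(\delta,1/\delta)u\rangle$ on $\mathbb R^2$. The eigenvalues of $R$ are $(\beta-a)^2/(\beta+a)^2$ for $a\in\{\delta,1/\delta\}$. So $\kappa^*=\kappa(1)=(1+\delta)^2/(4\delta)$. The one-step scheme $v=z+\kappa^*(Rz-z)$ with $\beta=1$ solves this problem exactly and is $(2\kappa^*-1)$-stable.

## 5 Conclusion and discussion

Stability on all convex problems limits the speed of a splitting method on each single problem. For two blocks, restarted ADMM reaches this limit up to a universal constant, so richer proximal matrices, extra memory and parameter schedules can improve only that constant. The same holds for restarted PDHG among linearized methods. With $m$ blocks, the design of the splitting can gain a factor of order $m$, and no more.

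The results have three limitations. They concern scalar coefficients fixed before the run, so they do not cover line searches, Anderson acceleration or Newton steps. Matrix preconditioning and reformulation change the problem (2), and the theorems then apply to the changed problem. Finally, the comparison is made per halving of the error, so a method that terminates finitely can save the logarithm in Theorem 2(b).

It remains open to find the best constants in Theorem 2(c), and to find a small family of $m$-block methods that is instance optimal up to a factor independent of $m$.
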